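# From Reversal to Rest: When Awareness Can Last in Signed Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the RASH diffusion model of Zahoor, Bashir and Gillani, awareness decays and reverses, and harm is measured at a fixed horizon. We ask on which networks awareness can stay. RASH lets each individual weigh friends against enemies differently, so influence can circulate around a cycle even when every relationship is mutual. We call a negative cycle *driven* if it has length two or its weight differs from that of its reverse, and prove that driven cycles are the exact obstruction. Without them, almost every choice of tie strengths containing a sufficiently strong cycle admits a stable nonzero equilibrium. With one, an open set of such strengths admits no nonzero equilibrium. The positive result covers strongly connected networks that are neither balanced nor symmetrizable. The same condition characterizes guaranteed convergence of the binary dynamics under random updates. Finally, predicting whether an individual ends up protected is PSPACE-hard on undirected, unweighted networks, even with two arbitrarily close susceptibility values, and also under RASH's own parameter estimators.

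**Index Terms**—Signed Social Networks, Information Diffusion, Structural Balance, Stability, Harm Minimization

## I. Introduction

A protective campaign helps people only while the awareness it creates survives. The Risk-Aware Signed Heterogeneous (RASH) model [1] makes this survival a real question, since awareness fades unless it is reinforced and can change sign under discouragement. The authors of [1] minimize harm at a fixed horizon. In their experiments, some networks plateau and others keep oscillating. Which networks allow awareness to remain at rest?

Two classical sufficient conditions are available. Structurally balanced networks have order-preserving dynamics, and networks with symmetric influence have an energy function. One might expect mutual relationships to supply the second condition, but in RASH they need not. Node $i$ weighs supporters by $1-\lambda_i$ and detractors by $\lambda_i$. When the susceptibilities $\lambda_i$ differ, influence may travel more easily in one direction around a cycle than in the other.

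We show that imbalance and circulation can prevent rest only when they occur on the same cycle. They may occur on different cycles of one strongly connected network, and handling that case is the main difficulty. We replace each community, as seen from the node joining it to the others, by a scalar response curve, and we show that stability survives this replacement.

Our contributions are as follows:

- We characterize the directed signed networks that guarantee lasting awareness, for both the hard and the smoothed RASH gate (Theorems 1 and 2).
- For mutual relationships, we express the criterion in terms of signs and susceptibilities alone (Corollary 1).
- We prove that the same criterion governs convergence from every initial state in the binary model with random updates (Theorem 3).
- We prove that long-run protection is PSPACE-hard to predict on undirected, unweighted networks (Theorem 4).

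## II. Related Work

### A. Signed Social Networks

Structural balance is due to Harary [2]. Fontan and Altafini [3] study sigmoidal opinion dynamics with symmetric signed weights and obtain stable nonzero equilibria. The guarantees in [1] concern a finite horizon and a single edge sign.

### B. Symmetric and Cooperative Systems

Energy functions for symmetric networks are due to Cohen and Grossberg [4] and Hopfield [5]. Hirsch [6] treats cooperative networks and feed-forward cascades of convergent ones. We use these ideas within single communities, but our communities influence each other in both directions. Describing a subsystem by its static response follows Angeli and Sontag [7], and joining diagonal Lyapunov functions at cut nodes resembles the work of Arcak [8].

Oscillation in nearly symmetric networks is known [9], as is the role of sign changes in cyclic systems [10]. Lemma 6 is a version of this phenomenon for discrete time and discontinuous gates.

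### C. Signed Network Games

Richard [11] proved that asynchronous automata networks without negative cycles can always reach a fixed point. Vanelli et al. [12] establish reachability of equilibria in undirected or balanced signed games, and in further cases under cohesiveness conditions on the weights. Bayer et al. [13] use Kolmogorov's cycle criterion to symmetrize network games. For threshold rules without ties, Theorem 3 gives a necessary and sufficient cycle condition that contains the balanced and symmetrizable cases.

### D. Complexity of Long-Run Behavior

Convergence of majority dynamics is PSPACE-complete on directed graphs [14]. Symmetric threshold networks simulate polynomial space using exponentially large weights, but only polynomial time using small weights [15]. Theorem 4 needs neither one-way edges nor large weights.

## III. Preliminaries

*a) Signed Network Model.* Let $G=(V,E^+,E^-,a)$ be a directed signed network without loops. Define

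$$W_{ij}=\begin{cases}(1-\lambda_i)a_{ji},&(j,i)\in E^+,\\-\lambda_i a_{ji},&(j,i)\in E^-,\\0,&\text{otherwise.}\end{cases}$$

There is an arc $j\to i$ when $W_{ij}\ne0$. With input $I=Wx$, RASH evolves by

$$x_i(t+1)=(1-\alpha_i)x_i(t)+\alpha_iF_i(I_i(t)).\tag{1}$$

Equation (3) of [1] is printed with a plus sign on discouraging edges. We use the minus sign that its description of those edges requires. The literal reading is the special case $W\ge0$.

*b) Gates.* The gates are either all *hard* or all *smoothed*:

$$F_i(I)=\mathbf 1[|\tanh I|\ge\theta_i]\tanh I\qquad\text{or}\qquad F_i(I)=\frac{\tanh I}{1+e^{-\kappa_i(|\tanh I|-\theta_i)}}.$$

Here $0<\theta_i<1$ and $\kappa_i>0$. The second is the odd extension of the gate in [1, Assumption 1]. Fix $L$ with $F_i(L)>1/2$ and $\tanh L>\theta_i$ for all $i$.

Cycles are simple and directed. A cycle is *strong* if all its arcs have $|W_{ij}|\ge5L$. For hard gates with $\theta_i\le0.4$, as in [1], weights of size 3 suffice.

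*c) Tie Strengths.* A *tie* is a pair of nodes joined by at least one arc. An *intensity vector* assigns $\xi_{ij}=\xi_{ji}>0$ to each tie and produces $W^\xi_{ij}=\xi_{ij}W_{ij}$. On an undirected network, varying $\xi$ means varying the edge strengths.

**Definition 1 (Lasting State).** A state is *resting* if $x_i=F_i(I_i)$ for all $i$. It is *stable* if (1) is $C^1$ near it and, for some $\alpha_0>0$, its Jacobian has spectral radius below one for all rates $\alpha_i\in(0,\alpha_0]$. A stable nonzero resting state is *lasting*.

The zero state has the same harm as running no campaign.

## IV. Proposed Work

### A. Driven Cycles

Let $W(C)$ be the product of the weights on a cycle $C$. Let $\bar C$ be its reverse, with weight zero if an arc is missing.

**Definition 2 (Driven Cycle).** A cycle is *driven* if $W(C)<0$ and either it has length two or $W(\bar C)\ne W(C)$.

This property does not depend on the intensities.

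By a *block* we mean a maximal 2-connected subgraph, or a bridge, of the undirected graph underlying a strongly connected component. Blocks are strongly connected, and every cycle lies in one. A network is *balanced* if $\sigma_i\sigma_jW_{ij}\ge0$ for some signs $\sigma_i$. It is *symmetrizable* if $MW$ is symmetric for some positive diagonal $M=\operatorname{diag}(m_i)$.

**Example 1.** An undirected triangle with one discouraging tie has a driven cycle whenever the two enemies have different susceptibilities in $(0,1)$. Now take an entirely discouraging triangle that shares a node with a second triangle. Give the second triangle exactly one supportive tie, between nodes of different susceptibility. This network is neither balanced nor symmetrizable, but it has no driven cycle.

**Lemma 1 (Block Structure).** *There is no driven cycle if and only if every block is balanced or symmetrizable.*

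*Proof.* Neither kind of block contains a driven cycle. Conversely, let $B$ be a block without one. If $B$ has no negative cycle, the signs of walks from a fixed root define a balancing $\sigma$.

Otherwise, take a negative cycle $C$. It has length at least three, and $C\cup\bar C$ is symmetrizable. Extend it to a maximal 2-connected symmetrizable subgraph $U$, and suppose $U\ne B$.

There is a directed path $P$ between distinct nodes $u,v\in U$ whose arcs and interior avoid $U$. Otherwise, each outside node would be reached from, and return to, just one node of $U$. That node would be the same for adjacent outside nodes, and so would be a cut node of $B$.

By Menger's theorem, $u$ and $v$ are joined to $C$ by disjoint paths in $U$. The two ways around $C$ give $v$–$u$ paths of opposite signs, so $P$ lies on a negative cycle in $U\cup P$. This cycle is not driven, and neither is any 2-cycle. Hence $\bar P$ exists and the symmetrizer extends along $P$, contradicting maximality. ∎

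### B. Existence of Lasting Awareness

Throughout this subsection, $W$ has no driven cycle.

#### 1) Setup and Notation

A gate $f$ is *regular* if it is bounded and $C^1$ with $f'>0$. It is *firm* if it is also odd and $f(L)>1/2$. Smoothed RASH gates are firm. For regular gates, put

$$Q(x)=\operatorname{diag}(d)-W,\qquad d_i=(f_i^{-1})'(x_i).$$

The Jacobian of (1) at a resting state is $\mathrm{Id}-\operatorname{diag}(\alpha_i/d_i)Q$. We write $Q[S]$ for a principal submatrix. When working in a balanced block, we first switch signs so that its weights are nonnegative.

A matrix is $P$, respectively $P_0$, if all its principal minors are positive, respectively nonnegative. We use the following standard facts [16].

- The class $P_0$ is closed under limits, principal submatrices and addition of a nonnegative diagonal. Adding a positive diagonal gives a $P$-matrix. Schur complements of $P$-matrices are $P$.
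- A symmetric matrix is $P_0$ exactly when it is positive semidefinite.
- Suppose the off-diagonal entries are nonpositive. If the matrix is $P$, its inverse is nonnegative. If it is irreducible, exactly one eigenvalue $\nu$ has a nonnegative eigenvector. The left and right eigenvectors for $\nu$ are then positive, and the matrix is $P_0$ exactly when $\nu\ge0$.

If the index sets of $Q_1,Q_2$ share only $v$, then

$$\det(Q_1+Q_2)=\det Q_1\det Q_2^{-v}+\det Q_1^{-v}\det Q_2,\tag{2}$$

where $-v$ deletes that row and column. Such a sum of $P_0$-matrices is therefore $P_0$.

If $Q$ is $P_0$, every cycle satisfies

$$\prod_{i\in C}d_i\ge|W(C)|.\tag{3}$$

In a symmetrizable block, multiply the inequalities $d_id_j\ge W_{ij}W_{ji}$ around $C$. In a balanced block, multiply $d_iu_i\ge W_{ij}u_j$, where $u$ is the positive right eigenvector.

#### 2) A Stability Test

**Lemma 2 (Stability).** *If $Q=\operatorname{diag}(d)-W$ is nonsingular and $P_0$, then $d>0$, and $\mathrm{Id}-\Delta Q$ has spectral radius below one for every sufficiently small positive diagonal $\Delta$.*

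*Proof.* By triangularity, assume the network is strongly connected. The case of one node is immediate.

We first write $Q=\sum_BQ_B$, with each $Q_B$ a $P_0$-matrix supported on a block. Start from the $P$-matrix $Q+\epsilon\,\mathrm{Id}$. Take a leaf block $B$ with cut node $v$, and give $Q_B$ just enough of the diagonal entry at $v$ to make it singular.

If $B$ is symmetrizable, $MQ_B$ is positive semidefinite. If $B$ is balanced, $Q_B$ has a nonnegative null vector, because $Q_B^{-v}$ has a nonnegative inverse. Thus $Q_B$ is $P_0$. The remainder is a Schur complement, so it is $P$ and we can repeat. All assigned diagonal entries are nonnegative and bounded, so a subsequence converges as $\epsilon\to0$.

Each block has a positive diagonal $D_B$ such that $z^\top D_BQ_Bz\ge0$, with equality only if $Q_Bz=0$. For a symmetrizable block, use $M$. For a balanced block, let $\pi,u$ be the positive left and right eigenvectors. With $D_B=\operatorname{diag}(\pi_i/u_i)$ and $z_i=u_i\zeta_i$,

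$$z^\top D_BQ_Bz=\nu\sum_i\pi_iu_i\zeta_i^2+\tfrac12\sum_{i,j}\pi_iW_{ij}u_j(\zeta_i-\zeta_j)^2,$$

which has the required property.

Rescale the $D_B$ along the block tree so that they agree at cut nodes. This gives a positive diagonal $D$ with $z^\top DQz>0$ for $z\ne0$. In particular, $d>0$. The map $\mathrm{Id}-\Delta Q$ changes $z^\top D\Delta^{-1}z$ by

$$-2z^\top DQz+z^\top Q^\top D\Delta Qz,$$

which is negative definite for small $\Delta$. ∎

#### 3) The Response of One Block

**Lemma 3 (Block Response).** *Consider one block with regular gates, and add an external input $h$ at a node $v$. There are resting states $X(h)$ such that $g(h)=X_v(h)$ is nondecreasing and, for almost every $h$,*

$$g'(h)>0\quad\text{and}\quad Q(X(h))-e_ve_v^\top/g'(h)\ \text{ is }P_0.\tag{4}$$

*If the gates are firm, we can take $g$ odd, with $g\ge f_v$ on $(0,\infty)$. If the block also contains a strong cycle, then $\|X(h)\|_\infty\ge c$ for $0<h\le1$, where $c>0$ depends only on the block's weights and $L$.*

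*Proof. Balanced case.* Switch signs with $\sigma_v=1$, and let $X(h)$ be the greatest fixed point, given by Tarski's theorem. Every coordinate is nondecreasing in $h$, so $X$ is differentiable almost everywhere. Differentiating the resting equations gives $QX'=e_v$ with $X'\ge0$. Row $v$ gives $g'>0$. The matrix in (4) has the nonnegative null vector $X'$, so it is $P_0$.

For firm gates and $h>0$, zero lies below its image under the fixed-point map. Hence $X\ge0$ and $g\ge f_v$. For a strong cycle $C$, the vector $\frac12\mathbf 1_C$ also lies below its image, so $X\ge\frac12\mathbf 1_C$.

*Symmetrizable case.* Normalize $m_v=1$, choose $\Phi_i$ with $\Phi_i'=f_i^{-1}$, and set

$$\mathcal E(x)=\sum_im_i\Phi_i(x_i)-\tfrac12x^\top MWx,\qquad\Psi(h)=\max_x\,[hx_v-\mathcal E(x)].$$

Since $f_i^{-1}$ diverges at both ends of its bounded domain, the maximum is attained at an interior point $X(h)$. This point is a resting state. The value $g(h)$ is a subgradient of the convex function $\Psi$, so $g$ is nondecreasing. Wherever $g$ is differentiable,

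$$\Psi(h+t)=\Psi(h)+tg(h)+\tfrac12t^2g'(h)+o(t^2).$$

Testing the maximum at $X(h)+tz$ gives

$$z^\top MQz\ge2z_v-g'(h)\qquad\text{for all }z.$$

A small positive multiple of $e_v$ shows that $g'(h)>0$. Scaling $z$ so that $z_v=g'(h)$ shows that $z^\top MQz\ge z_v^2/g'(h)$, and this extends to $z_v=0$ by continuity. This proves (4).

For firm gates, take $\Phi_i(0)=0$, so that $\Phi_i$ is even and nonnegative. Let $h>0$. Comparison with $-X$ gives $g(h)\ge0$, and hence $g(h)>0$ because $g$ is strictly increasing. Negating all coordinates except $v$ then shows that $(WX)_v\ge0$. Thus $g(h)\ge f_v(h)$.

A strong cycle has $W(C)=W(\bar C)$, so one of its ties has $|W_{ij}|,|W_{ji}|\ge5L$. Give $i$ and $j$ values $\pm1/2$ consistent with the sign of that tie, and give all other nodes zero. Since $\Phi_i(1/2)\le L/2$, this state has $\mathcal E\le-L\max\{m_i,m_j\}/4$. Choose its overall sign so that $hx_v\ge0$. Then $\Psi(h)$ is bounded below by a positive constant, whereas

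$$\Psi(h)\le h\|X\|_\infty+\tfrac12\|X\|_\infty^2\sum_{i,j}m_i|W_{ij}|.$$

This gives $c$.

In either case, for firm gates redefine $X(0)=0$ and $X(-h)=-X(h)$ for $h>0$. Property (4) is preserved by symmetry. ∎

#### 4) Joining the Blocks

A block response may jump, so we smooth it. For a bounded, nondecreasing, nonconstant $g$, let $g_\epsilon=g*k_\epsilon$, where $k_\epsilon(t)=e^{-|t|/\epsilon}/(2\epsilon)$. This gate is regular, with $g_\epsilon'(h)=\int k_\epsilon(h-t)\,dg(t)$.

On the window $|t-h|\le\frac\epsilon2\log\frac1\epsilon$, the kernel has mass $1-\sqrt\epsilon$ and is at least $1/(2\sqrt\epsilon)$. Consequently, if $g_\epsilon'(h)=O(1)$, a positive-measure set of points $t$ in the window satisfies

$$|g(t)-g_\epsilon(h)|=O(\sqrt\epsilon),\qquad g'(t)\le\frac{g_\epsilon'(h)}{1-\sqrt\epsilon}.\tag{5}$$

**Lemma 4 (Joining).** *A strongly connected network with regular gates has a resting state at which $Q$ is $P_0$. If the gates are firm and there is a strong cycle, this state can be chosen with $\|x\|_\infty\ge c$, where $c$ is the constant of that cycle's block.*

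*Proof.* A single node is immediate. For one block, take a subsequential limit of $X(h)$ as $h\downarrow0$ through values satisfying (4). Here and below, inputs are bounded, so the original gates have slopes bounded away from zero.

Proceed by induction on the number of blocks. Choose a leaf block $B$ with cut node $v$. There are at least two leaf blocks, so we can avoid the block of a designated strong cycle. Delete $B\setminus\{v\}$ and replace the gate at $v$ by $g_\epsilon$, where $g$ is the response of $B$. If the original gates are firm, then so is $g_\epsilon$ for small $\epsilon$.

Induction gives a resting state $y^\epsilon$ of the smaller network, with a $P_0$-matrix $Q^\epsilon$. Let $h_\epsilon$ be its input at $v$. The node $v$ lies on a cycle of that network, and the other diagonal entries of $Q^\epsilon$ are bounded. By (3), $g_\epsilon'(h_\epsilon)=O(1)$.

Choose $t_\epsilon$ in the window around $h_\epsilon$ satisfying both (4) and (5). By (4), $1/g'(t_\epsilon)$ is at most a diagonal entry of $Q(X(t_\epsilon))$, and so is bounded. Along a subsequence,

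$$y^\epsilon\to y,\qquad X(t_\epsilon)\to X,\qquad\frac1{g'(t_\epsilon)}\to q,\qquad\frac1{g_\epsilon'(h_\epsilon)}\to q'\le q.$$

We have $y_v=X_v$ by (5), and $t_\epsilon-h_\epsilon\to0$. Hence $y$ and $X$ join into a resting state of the original network. Its matrix is

$$\lim Q^\epsilon+\big(Q(X)-qe_ve_v^\top\big)+(q-q')e_ve_v^\top,$$

which is $P_0$ by (2). The norm bound passes to the limit. ∎

#### 5) Generic Tie Strengths

For hard gates, put $\tau_i=\operatorname{artanh}\theta_i$ and

$$\eta_i(z)=\operatorname{sgn}(z)\operatorname{artanh}\max\{|z|,\theta_i\},\qquad0<|z|<1.$$

A *relaxed state* satisfies $I_i=\eta_i(x_i)$ on its support $S$ and $|I_i|\le\tau_i$ elsewhere. It is a resting state with the jumps of the gates filled in. Node $k$ is *at a corner* if $|I_k|=\tau_k$ and $|x_k|\in\{0,\theta_k\}$. When there are no corners, define $Q[S]$ using $d_i=\eta_i'(x_i)$.

**Lemma 5 (Nondegeneracy).** *For almost every $\xi$, the following hold. With smoothed gates, $Q$ is nonsingular at every resting state. With hard gates, every relaxed state has no corners and has nonsingular $Q[S]$.*

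*Proof.* Consider the equations $\eta_i(x_i)=(W^\xi x)_i$. For smoothed gates, take $\eta_i=F_i^{-1}$ and all $i\in V$. For hard gates, fix $S$, the signs, and one branch of each maximum. Extend each branch to its whole half-interval, and take $i\in S$. There are finitely many such $C^1$ systems.

Suppose a covector $z$, extended by zero, annihilates the derivative in $(x,\xi)$ at a solution. Then

$$z_iW^\xi_{ij}x_j+z_jW^\xi_{ji}x_i=0\tag{6}$$

for every tie. Also $z_jd_j=\sum_iz_iW^\xi_{ij}$ for every unknown $x_j$. Multiplying by $x_j$ and using (6) gives $z_j(d_jx_j+I_j)=0$. If $x_j\ne0$, then $x_jI_j>0$ and $d_j\ge0$, so $z_j=0$.

For hard gates, this proves $z=0$. For smoothed gates, $z$ is supported on $Z=\{j:x_j=0\}$ and annihilates $Q[Z]$. The determinant of $Q[Z]$ is a polynomial in $\xi$ that is nonzero at $\xi=0$. After discarding the zero sets of these polynomials, we again have $z=0$.

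Each solution set is therefore a $C^1$ manifold with the same dimension as the space of intensities. Sard's theorem, applied to its projection, gives nonsingularity for almost every $\xi$.

For a corner at $k$, fix $x_k$ and impose $I_k=\pm\tau_k$. The equations are now indexed by $S\cup\{k\}$ and the unknowns by $S\setminus\{k\}$. As before, $z_j=0$ for $j\ne k$. Since $I_k\ne0$, some $W^\xi_{kj}x_j$ is nonzero, so (6) gives $z_k=0$. This solution manifold has one dimension fewer, and its projection is null. ∎

**Theorem 1 (Lasting Awareness).** *If $W$ has no driven cycle, then RASH has a lasting state for almost every $\xi$ such that $W^\xi$ contains a strong cycle.*

*Proof.* Fix $\xi$ as in Lemma 5.

*Smoothed gates.* Apply Lemma 4 to the strongly connected components in topological order, absorbing upstream inputs into the gates. The resulting $Q$ is block triangular and $P_0$. The state is nonzero: either an upstream node is nonzero, or the strong cycle's component has firm gates. Lemmas 5 and 2 give stability.

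*Hard gates.* Use the gates $f_i=F_i*k_\epsilon$, which are firm for small $\epsilon$. Set all nodes not reachable from the strong cycle to zero. Their matrix is $P_0$ by diagonal dominance, since $f_i'(0)\to0$. Treat the other components as above. We obtain resting states $x^\epsilon$ with $P_0$-matrices and $\|x^\epsilon\|_\infty\ge c$.

A subsequence converges to a nonzero relaxed state $x$, which has no corners. If $|x_i|>\theta_i$, then $d_i^\epsilon\to\eta_i'(x_i)$. If $0<|x_i|<\theta_i$, then $d_i^\epsilon\to0=\eta_i'(x_i)$, since otherwise (5) would put $x_i$ in the closure of the range of $F_i$. Thus $Q[S]$ is $P_0$, and it is nonsingular by Lemma 5.

Lemma 2 applies to the subnetwork on $S$ and gives $d_i>0$ there. Hence every node of $S$ has $|I_i|>\tau_i$, and every other node has $|I_i|<\tau_i$. So $x$ is a true resting state, and (1) is smooth near it. The Jacobian is block triangular. Its block on $S$ is stable by Lemma 2, and its other eigenvalues are $1-\alpha_i$. ∎

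### C. Perpetual Reversal

Let $\beta_i=F_i(\infty)\in(1/2,1]$. Divide $x_i$ and $F_i$ by $\beta_i$, and multiply column $i$ of $W$ by $\beta_i$. This preserves driven cycles. We may therefore assume that $F_i(\infty)=1$, $|F_i(I)|\le|I|$ and $\|x\|_\infty\le2$.

Consider a negative cycle of length $\ell$. If $\ell\ge3$, suppose that its two-way ties agree in sign. Let $\omega_r$ and $\rho_r\omega_r$ be the absolute weights that node $r$ gives its predecessor and successor. Set $\rho_r=0$ if $\ell=2$. Call the cycle a *$(\mu,\epsilon)$-clock* if, at each of its nodes,

- $\rho_r\le1-\mu$;
- all other incoming absolute weights total at most $\epsilon\omega_r/2$;
- $F_r(\epsilon\omega_r)\ge1-\epsilon$.

Index the cycle periodically by $r\in\mathbb Z$, with signs $\sigma_r=\sigma_{r-1}\operatorname{sgn}W_{r,r-1}$. Put $y_r=\sigma_rx_r$, $u_r=\sigma_rI_r/\omega_r$ and $\varphi_r=F_r(\omega_ru_r)$. These quantities change sign when $r$ increases by $\ell$, and

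$$u_r=y_{r-1}+\rho_ry_{r+1}+e_r,\qquad|e_r|\le\epsilon\|x\|_\infty/2.\tag{7}$$

With a common rate $\alpha$, each variable moves an $\alpha$-fraction of the way to a *target*. The target of $y_r$ is $\varphi_r$. The target of $u_r$ is within $\epsilon$ of $\varphi_{r-1}+\rho_r\varphi_{r+1}$.

**Lemma 6 (Clock).** *Let $\ell\ge3$, $0<\mu\le1$ and $\delta=\mu/3$. Let $\epsilon$ and the common rate $\alpha$ be sufficiently small in terms of $\mu$. Start with $y_0=\dots=y_{\ell-1}\in[1,2]$. Time then splits into finite phases $r=1,2,\dots$, each lasting at least $\delta/(2\alpha)$ steps. Throughout phase $r$ we have $u_{r+1},\dots,u_{r+\ell-1}\ge\epsilon$, and at some time in it $y_r\ge\delta/2$.*

*Proof.* We show that phase $r$ starts with

$$u_r\ge\delta,\quad u_{r+1}\ge2\delta^2,\quad u_{r+2},\dots,u_{r+\ell-1}\ge\epsilon,\quad y_r,\dots,y_{r+\ell-2}\ge0.\tag{8}$$

This holds initially by (7). All implied constants below depend only on $\mu$.

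While $u_r\ge\epsilon$, the targets of $u_{r+1},\dots,u_{r+\ell-1}$ are at least $\mu-2\epsilon$, so these variables stay at least $\epsilon$. The target of $u_{r+1}$ is at least $1-2\epsilon$. The target of $u_r$ lies in $[-1-\epsilon,-\mu+2\epsilon]$. Thus $u_r$ first falls below $\epsilon$ after finitely many steps $t$, where

$$\alpha t\ge1-(1-\alpha)^t\ge\frac{\delta-\epsilon}{1+\delta+\epsilon}.$$

At that time, up to errors $O(\epsilon)$,

$$u_{r+1}\ge\frac{\delta+2\delta^2}{1+\delta}>\delta,\qquad u_{r+2}\ge\frac{3\delta^2}{1+\delta}>2\delta^2,\qquad y_r,\dots,y_{r+\ell-2}\ge\frac{\delta}{1+\delta}>\frac\delta2.$$

End the phase when $u_r\le-\epsilon$. While $u_{r+1}\ge\epsilon$, the variables $u_{r+2},\dots,u_{r+\ell-1}$ stay at least $\epsilon$, and $u_r$ falls by at least $\alpha(\mu-3\epsilon)$ per step. This stage takes $O(1+\epsilon/\alpha)$ steps and changes every variable by $O(\alpha+\epsilon)$. Hence $u_{r+1}\ge\epsilon$ throughout, and the strict inequalities above survive.

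Finally, $u_{r+\ell}=-u_r\ge\epsilon$, and (7) gives $y_{r+\ell-1}\ge\rho_ry_{r+1}\ge0$. This is (8) for $r+1$. ∎

**Theorem 2 (Converse).** *If $W$ has a driven cycle, then for a nonempty open set of intensities there is a strong cycle and zero is the only resting state. If no driven cycle has length two, the set can also be chosen so that, at every sufficiently small common rate, some trajectory reverses every node of that cycle infinitely often.*

*Proof.* Use a driven 2-cycle if there is one. Otherwise, orient a driven cycle so that $\prod_r\rho_r=W(\bar C)/W(C)\in[0,1)$. Choose $t_r>\rho_r$ with $\prod_rt_r=1$. Let the intensities entering and leaving node $r$ have ratio $t_r$. In both cases, we now have $\rho_r<1-\mu$ for some $\mu>0$.

Scale the cycle's ties up, and make all other ties weak. For any prescribed $\epsilon$, this gives a strong $(\mu,\epsilon)$-clock, with total incoming absolute weight below $1/2$ at every outside node. All inequalities can be made strict.

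Suppose a resting state has norm $m>0$. The norm is attained on the cycle, so $y_r=m$ for some $r$, and $u_{r+1}\ge(\mu-\epsilon)m$.

We have $m\ge c_0$ for a constant $c_0\in(0,1]$ depending only on the gates. For hard gates, take $c_0=\min_i\theta_i$. For smoothed gates, choose $c_0$ with $F_i(I)\ge c_0\min\{I,1\}$ for $I\ge0$. Then $m\ge y_{r+1}$ forces $m\ge c_0$ once the cycle's weights are large.

Take $\epsilon\le c_0\mu/3$. Then $u_{r+1}\ge\epsilon$, so $y_{r+1}\ge1-\epsilon$ and $u_{r+2}\ge\mu-2\epsilon\ge\epsilon$. Continuing gives $y_{r+\ell}>0$, which contradicts $y_{r+\ell}=-m$.

Perpetual reversal follows from Lemma 6. ∎

**Corollary 1 (Mutual Relationships).** *Let $G$ be undirected, with $0<\lambda_i<1$. The conclusion of Theorem 1 holds if and only if, on every cycle with an odd number of discouraging ties, the alternating sum of $\log\frac{\lambda_i}{1-\lambda_i}$ over the nodes where the tie sign changes is zero. It holds for all susceptibilities if and only if every block is balanced or entirely discouraging.*

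*Proof.* The strengths cancel in $W(C)/W(\bar C)$, and its logarithm is the stated sum. For generic susceptibilities, this sum is nonzero on every cycle containing both signs. By Lemma 1, an unbalanced block can then contain no such cycle. Any two of its ties lie on a common cycle, so it is entirely discouraging. Conversely, $m_i=1/\lambda_i$ symmetrizes an entirely discouraging block. ∎

### D. Reaching Rest under Random Updates

For very strong ties, the hard gate approaches the sign function. Consider the resulting *binary model* on $\{\pm1\}^V$, updated one node at a time. A uniformly random node adopts the sign of $h_i+(W^\xi x)_i$, where $h$ is a constant external input. We allow any $\xi,h$ for which this quantity is never zero.

**Theorem 3 (Reaching Rest).** *The binary model almost surely reaches a resting state, for every allowed $\xi,h$ and every initial state, if and only if $W$ has no driven cycle.*

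*Proof.* Given a driven cycle, construct a clock as above and take a small generic $h$. Every node of the clock must follow its predecessor, so no resting state exists.

Otherwise, it suffices to show that some sequence of updates reaches rest from every state. In a symmetrizable block, each flip increases $\frac12x^\top MW^\xi x+h^\top Mx$. In a balanced block, make upward flips until none remains, and then make downward flips. The downward flips create no new upward ones.

Now join two networks with this property at a node $v$. Alternately bring each side, including $v$, to rest while the other nodes are frozen. If a round after the first leaves $x_v$ as it found it, the whole network is at rest.

Otherwise, we may suppose that every round on side 1 ends with $x_v=1$, and every round on side 2 ends with $x_v=-1$. Let $J_1,J_2$ be the inputs to $v$ from the two sides. Each later round on side 1 changes $h_v+J_1+J_2$ from negative to positive while $J_2$ is fixed, so it increases $J_1$. Rounds on side 2 leave $J_1$ unchanged. This is impossible, since $J_1$ takes finitely many values.

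Induct over the blocks, and treat the strongly connected components in topological order. ∎

### E. PSPACE-Hardness

Once driven cycles are allowed, a small difference in susceptibility supports general computation. A *campaign* initializes seeds at $1$ and blockers at $-1$, the two values used in [1], and all other nodes at zero.

**Theorem 4 (Long-Run Protection).** *Fix a common gate and rationals $0<\lambda<\lambda'<1$. For every sufficiently small fixed common rate, the following problem is PSPACE-hard. Given an undirected signed graph with unit strengths, susceptibilities in $\{\lambda,\lambda'\}$, a campaign and a node $o$, distinguish*

$$\liminf_tx_o(t)\ge\tfrac12\qquad\text{from}\qquad\limsup_tx_o(t)\le-\tfrac12.$$

*For the hard gate, the problem is also PSPACE-hard under the estimators of [1], in which $\lambda_i$ is the fraction of discouraging neighbors and $\alpha_i=\deg(i)/(|V|-1)$.*

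*Proof.* We reduce from the following problem. Given a circuit $\Gamma:\{\pm1\}^n\to\{\pm1\}^n$ and a point $z$ whose orbit reaches a fixed point, find the first bit of that fixed point. This is PSPACE-hard, since $\Gamma$ can be the transition map of a halting polynomial-space machine. We use the normalization of Section IV-C and first allow rational strengths.

*Step 1: Logic elements.* Put

$$R=\frac{\lambda'(1-\lambda)}{\lambda(1-\lambda')}>1.$$

Choose a rational $\rho=1-\mu\in(0,1)$ with $\rho^2R>1$, and then a small constant $\epsilon$. Each node will have a scale $\omega_i$ with $F(\epsilon\omega_i)\ge1-\epsilon$. It *shows* $b\in\{\pm1\}$ when $bI_i\ge\epsilon\omega_i$.

A *follower* has one signed source of absolute weight $\omega_i$, and a *majority node* has three. In each case, the other absolute weights total at most $\rho\omega_i$.

Suppose the source, or two of the three sources, show $b$ after their signs are applied. Then the target of $bI_i$ is at least $(\mu-2\epsilon)\omega_i$. While this persists, the node shows $b$ within $O(1/\alpha)$ steps, and once it shows $b$ it continues to do so. Two mutually supportive followers supply a constant. Majority nodes with a constant source implement AND and OR.

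*Step 2: Wires and a clock.* Take a path whose ties alternate in sign. Give an inner node susceptibility $\lambda$ if it is entered by a supportive tie, and $\lambda'$ otherwise. Choose the strengths so that its successor weight is $\rho$ times its predecessor weight. Every inner node is then a follower, yet the strengths grow by $\rho^2R>1$ every two ties.

A path of logarithmic length can therefore deliver a prescribed weight at its end while exerting an inverse-polynomial weight on its source. Adding two ties reverses its sign. We make every logical connection with such a wire, keeping the total backward weight at each source below $\epsilon\omega_i/2$. Majority nodes and the constant pair have susceptibility $\lambda$.

Using the ratios $\rho$ and $1/(\rho R)<\rho$ alternately makes the strengths periodic. Closing such a path, with an odd number of discouraging ties, gives a clock of any length $\ell\equiv2\pmod4$ with $\ell\ge6$.

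All strengths are products of logarithmically many fixed rationals. A polynomial common multiplier makes them integers and ensures $F(\epsilon\omega_i)\ge1-\epsilon$ everywhere.

*Step 3: Memory.* A latch with data $d$ and control $c$ is

$$q=\operatorname{maj}(q,\ d\wedge c,\ d\vee\neg c),$$

with its first argument fed back through a wire. It holds its value while $c$ shows $-1$, and it loads steady data while $c$ shows $1$. Once it agrees with steady data, it holds regardless of $c$, because one of its last two arguments also agrees with the data.

Use two banks of $n$ latches. The first reads $\Gamma$ of the second, and the second reads the first. Write $[j]$ for the signal $u_j$ of clock node $j$. Control the banks by

$$c_1=\neg[K]\wedge[2K],\qquad c_2=\neg[3K]\wedge[4K],$$

where $\ell\ge5K$. Choose $K$ so that $K/10$ phases outlast propagation through all nodes outside the clock. By Lemma 6, a polynomial $K$ independent of $\alpha$ suffices.

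Up to these delays, and modulo $2\ell$, the control $c_1$ shows $1$ in phases $K+1,\dots,2K-1$ and shows $-1$ outside phases $K,\dots,2K$. The intervals in which its two arguments show $-1$ overlap by $K-1$ phases, so no gap occurs between them. The same holds for $c_2$, shifted by $2K$.

Each bank thus loads steady data and closes before those data can change. One clock period applies $\Gamma$ once. Initialize the clock as in Lemma 6, both banks to $z$, and all other nodes to their logical values. The first latch $o$ of the second bank eventually shows the answer $b$ forever. In the original units, $\liminf bx_o\ge\beta_o(1-\epsilon)\ge1/2$.

*Step 4: Unit strengths.* Let $N$ be the largest strength. Replace each node by $N$ copies, and each tie of strength $a$ by an $a$-regular bipartite graph of the same sign. Identically initialized copies evolve exactly as the original node did. This proves the first claim.

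*Step 5: Structural estimators.* Attach private neighbors to every node so that all original nodes have one common degree and their prescribed fractions of discouraging ties. Give each new neighbor $k>1/\theta$ private leaves, using ties of the opposite sign to its first tie.

Under the estimator, the new neighbor gives its original node absolute weight $1/(k+1)<\theta$. With the hard gate, it and its leaves therefore remain at zero. The original nodes have the required susceptibilities and a common rate. Increasing $k$ makes that rate sufficiently small, and Steps 1–3 hold uniformly for small rates. ∎

## V. Conclusion

Driven cycles determine whether a signed network guarantees lasting awareness under RASH. Balanced and symmetrizable communities can be joined at single nodes in any combination without losing this guarantee. A negative cycle with any circulation removes it. Two slightly different susceptibilities already make long-run protection PSPACE-hard to predict on undirected, unweighted networks.

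**Limitations.** Theorem 1 proves existence and local stability at small adaptation rates. It does not assert that typical trajectories of (1) converge, or that a small seed set reaches the lasting state. Global convergence is proved only for the binary model with random updates. Theorem 4 uses both seeds and blockers.

**Future work.** It remains to determine how many seeds are needed to reach a lasting state, and how well the least harmful such state can be approximated in networks without driven cycles.
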